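\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pl}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\bg}{\mathbf g}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\title{Markovian Transition Counting Processes:\\ The Limits of Second Order Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{Markov modulated Poisson process} (MMPP) is called slow if the event rate of each phase exceeds its exit rate. Asanjarani, Hautphenne and Nazarathy showed that a time-stationary slow MMPP with $p$ phases has the same mean and variance of counts, at all times, as a \textit{Markovian transition counting process} (MTCP) with $2p$ phases. They asked what happens without slowness.

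We show that for every $p\ge4$ both constants in their theorem are optimal. First, for every $\theta<1$ we give a four-phase MMPP whose event rates are $\theta$ times its exit rates and which is matched by no MTCP of any order. Second, for every $p\ge3$ there is a non-empty open set of slow $p$-phase MMPPs for which all $2p$ phases are needed. The two-phase case is exceptional: no slowness is required and three phases suffice. For $p=3$ we show that the best slowness constant lies between $0.951$ and $1$.
\end{abstract}

\section{Introduction}

A bursty arrival stream is commonly summarised by its rate and by the variance of its counts as a function of time. Very different models can share this summary, which leaves the modeller free to choose a convenient one. The usual choice is the Markov modulated Poisson process (MMPP), see \cite{FM}. Another is the Markovian transition counting process (MTCP), which records every jump of a finite continuous-time Markov chain (CTMC). The inter-event times of an MTCP form an ordinary hidden Markov model with exponential observations, and this simplifies fitting and computation. It is therefore useful to know when an MMPP can be replaced by an MTCP, and at what cost in phases.

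Throughout, processes are time-stationary and have finite irreducible phase processes. We say that two processes \emph{match} if their counts $N(t)$ have the same mean and variance for all $t\ge0$.

In \cite{NW} it is shown that every MTCP is matched by an MMPP. The converse was taken up in \cite{AN16} for two phases and in \cite{AHN} for $p$ phases. Write $\lambda_i$ for the event rate of an MMPP in phase $i$ and $S_i$ for the rate of leaving that phase. The main theorem of \cite{AHN} says that if the MMPP is \emph{slow}, that is $\lambda_i>S_i$ for all $i$, then it is matched by an MTCP with $2p$ phases. The non-slow case is left there as an open problem.

Both the hypothesis and the order $2p$ come from one construction, in which every phase is split in two. However, an MMPP with $p$ phases has $p^2$ parameters, while its first two moments of counts depend on only $2p-1$ numbers. One may thus hope that another construction would (i) work under a weaker condition $\lambda_i>\theta S_i$ with $\theta<1$, or (ii) use fewer phases. For $p=2$ both hopes are justified (Proposition~\ref{prop:two}). We prove that (i) fails for every $p\ge4$, however many phases the MTCP is given (Theorem~\ref{thm:slow}), and that (ii) fails for every $p\ge3$ (Theorem~\ref{thm:order}). Both failures occur on open sets of parameters. We do not settle (i) for $p=3$, where we only rule out $\theta\le0.951$.

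For (i) we need a property of the first two moments that all MTCPs have and some MMPPs lack. The burstiness properties studied in \cite{AN22} do not serve: overdispersion of counts holds for both classes, and the others concern inter-event times. We derive an inequality that does separate the classes. One of its ingredients is a lower bound on the asymptotic variance rate found in \cite{Mac} and \cite{Prech}.

Question (ii) resembles the minimal positive realization problem, see \cite{BF}. Counting poles gives at best the lower bound $p$. To double it, we study limits of chains whose rates diverge, in the spirit of the aggregation theory of \cite{CWSC}. We then show that a briefly visited phase, inserted between two phases with different event rates, costs an MTCP two more phases.

Section~\ref{sec:map} collects the facts that we need. Section~\ref{sec:slow} treats the slowness condition and Section~\ref{sec:order} the number of phases. Section~\ref{sec:ill} gives a short illustration and Section~\ref{sec:concl} concludes. Vectors are bold, probability vectors are rows, and inequalities between matrices are entrywise. We write $\widehat F(z)=\int_0^\infty e^{-zt}F(t)\,dt$.

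\section{Markovian Arrival Processes}\label{sec:map}

A Markovian arrival process has a phase process $X(\cdot)$ with generator $Q=C+D$ and stationary distribution $\bpi$, where $D$ holds the rates of the transitions that produce an event. Put
$$
m=\bpi D\one,\qquad R(t)=\bpi De^{Qt}D\one .
$$
We always assume $m>0$, and we call $R$ the \emph{product density}. The standard moment formulas (see \cite{Asm}, Chapter~XI) can be written as
\begin{equation}\label{eq:var}
\E[N(t)]=mt,\qquad V(t):=\Var\big(N(t)\big)=mt+2\int_0^t(t-u)\big(R(u)-m^2\big)\,du .
\end{equation}
Since $R(t)\to m^2$ as $t\to\infty$, two processes match if and only if they have the same product density. The asymptotic variance rate is
\begin{equation}\label{eq:v}
v=\lim_{t\to\infty}\frac{V(t)}t=m+2\int_0^\infty\big(R(t)-m^2\big)\,dt .
\end{equation}

Let $S_i=-q_{ii}$. An MMPP$_p$ with parameters $(Q,\blam)$ has $p$ phases and $D=\Lambda:=\diag(\blam)$. An MTCP$_n$ has $n$ phases and $D=Q+\Lambda$, where now $\lambda_i:=S_i$. In both cases $D\one=\blam$ and $\bpi D=\bpi\Lambda$, so that
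\begin{equation}\label{eq:R}
R(t)=\bpi\Lambda e^{Qt}\blam=\E\big[\lambda_{X(0)}\lambda_{X(t)}\big].
\end{equation}
This is the observation behind the result of \cite{NW}. It also gives the theorem of \cite{AHN}, which we record in a form that allows equality in some phases.

\begin{proposition}[\cite{AHN}]\label{prop:split}
If an MMPP$_p$ has $\lambda_i\ge S_i$ in all phases, with strict inequality in exactly $k$ of them, then it is matched by an MTCP$_{p+k}$.
\end{proposition}
\begin{proof}
Give phase $i$ one copy if $\lambda_i=S_i$. Otherwise give it two copies, which jump to each other at rate $\lambda_i-S_i$. For $j\neq i$, let each copy of $i$ jump to the copies of $j$ at total rate $q_{ij}$, divided equally. The new chain is irreducible and leaves each copy of $i$ at rate $\lambda_i$. Forgetting the copies gives a CTMC with generator $Q$. The claim follows from \eqref{eq:R}.
\end{proof}

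For any vector $\mathbf h$, stationarity of $\bpi$ gives
\begin{equation}\label{eq:dir}
-2\sum_i\pi_ih_i(Q\mathbf h)_i=\sum_{i\ne j}\pi_iq_{ij}(h_j-h_i)^2 .
\end{equation}
The next bound is a special case of the uncertainty relation of \cite{Mac,Prech}. We include a proof for completeness.

\begin{lemma}[\cite{Mac,Prech}]\label{lem:clock}
Every MTCP satisfies $v\ge m^2\sum_i\pi_i/\lambda_i$. Equality holds if each phase has a single successor.
\end{lemma}
\begin{proof}
Let $\mathbf f=\blam-m\one$ and $\mathbf h=\int_0^\infty e^{Qt}\mathbf f\,dt$, so that $Q\mathbf h=-\mathbf f$. By \eqref{eq:v}--\eqref{eq:dir} and the Cauchy--Schwarz inequality in $j$,
$$
v-m=\sum_{i\ne j}\pi_iq_{ij}(h_j-h_i)^2\ge\sum_i\pi_i\frac{f_i^2}{\lambda_i}=m^2\sum_i\frac{\pi_i}{\lambda_i}-m .
$$
If each sum over $j$ has a single term, there is equality.
\end{proof}

\section{Matching Non-Slow MMPPs}\label{sec:slow}

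In this section we ask how far the slowness condition can be relaxed when the MTCP may have any order.

\begin{definition}
An MMPP is \textbf{$\theta$-slow} if $\lambda_i>\theta S_i$ for all $i$. The \textbf{slowness constant} $\theta_p$ is the infimum of those $\theta\ge0$ for which every $\theta$-slow MMPP$_p$ is matched by some MTCP.
\end{definition}

Proposition~\ref{prop:split} gives $\theta_p\le1$. For $p\in\{3,4\}$ and $L\ge1$, let $\mathcal M_p(\theta,L)$ be the MMPP$_p$ whose phases form a cycle, with $S_1=S_2=1$, with $S_i=L$ for $i\ge3$, and with $\lambda_i=\theta S_i$ for all $i$. For $p=4$ its matrices are
$$
Q=\begin{pmatrix}-1&1&0&0\\0&-1&1&0\\0&0&-L&L\\L&0&0&-L\end{pmatrix},\qquad
D=\theta\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&L&0\\0&0&0&L\end{pmatrix}.
$$
When $L$ is large, the jumps of this chain come in tight groups of sizes $1,3,1,3,\dots$. We shall see that this pattern is extremal among MTCPs. To detect it from the product density we use
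$$
a(z)=2\int_0^\infty e^{-zt}R(t)\,dt,\qquad b(z)=z^2\int_0^\infty te^{-zt}R(t)\,dt .
$$
Roughly, $a(z)$ counts pairs of events within a group, and $b(z)$ counts pairs in neighbouring groups. Let $\varphi=(1+\sqrt5)/2$.

\begin{proposition}\label{prop:ineq}
Consider an MTCP of any order. Let $\varphi\le\kappa\le\sqrt3$, let $0<\delta\le1$ satisfy $m\delta^3<1$, and put $z=\delta^{-2}$. Then
\begin{multline}\label{eq:main}
(1+\delta)^{13}\Big\{\kappa(\kappa+1)^2\sqrt{(1+3m\delta)\,b(z)}+a(z)\Big\}\\
\ge\ \kappa(3\kappa+2)\,m+\kappa(\kappa^2-\kappa-1)(1-m\delta^3)^2\,\frac{m^2}{v}.
\end{multline}
\end{proposition}

\begin{proof}
Let $(Y_n)_{n\in\mathbb Z}$ be the stationary jump chain. It has transition matrix $P=\Lambda^{-1}D$ and marginal probabilities $\pi_i\lambda_i/m$. Put $s_n=1/\lambda_{Y_n}$ and $x_n=1/(1+zs_n)$. Using Lemma~\ref{lem:clock},
\begin{equation}\label{eq:s}
m\,\E[s_0]=1,\qquad m\,\E[s_0^2]=\sum_i\pi_i/\lambda_i\le v/m^2 .
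\end{equation}
With $G=(zI+\Lambda)^{-1}\Lambda$ we have $zI-Q=(zI+\Lambda)(I-GP)$, and hence $(zI-Q)^{-1}\blam=\sum_{j\ge0}(GP)^jG\one$. Therefore
\begin{equation}\label{eq:a}
a(z)=2m\,\E\Big[\sum_{j\ge1}x_1\cdots x_j\Big].
\end{equation}
The series converges geometrically, locally uniformly in $\mathrm{Re}\,z>0$, and $b(z)=-z^2a'(z)/2$. Differentiating term by term and shifting the differentiated factor to index $0$, we get
\begin{equation}\label{eq:b}
b(z)=m\,\E\big[z^2s_0x_0^2\,W^-W^+\big],\qquad W^\pm=1+\sum_{j\ge1}x_{\pm1}\cdots x_{\pm j}.
\end{equation}

Call the index $n$ \emph{long} if $s_n>\delta^3$, and \emph{short} otherwise. A short index has $x_n\ge(1+\delta)^{-1}$. Since $\E[s_0]>\delta^3$ and the chain is irreducible, long indices occur infinitely often in both directions. Put $\nu=m\,\Pl(0\text{ is long})$, and let $\E^\circ$ denote expectation given that $0$ is long. Let $B$ and $B^-$ be the distances from $0$ to the next and to the previous long index. By stationarity they have the same law under $\E^\circ$. We truncate them to $K=\min(B,14)$ and $K^-=\min(B^-,14)$.

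If $F_0\ge0$ is a functional of the chain and $F_n$ is its shift by $n$, then decomposing according to the last long index not exceeding $0$ gives Kac's formula
\begin{equation}\label{eq:kac}
m\,\E[F_0]=\nu\,\E^\circ\Big[\sum_{n=0}^{B-1}F_n\Big].\qquad\text{In particular,}\quad \nu\,\E^\circ[B]=m .
\end{equation}
We now bound $\nu$, $a(z)$ and $b(z)$ from below.

First, \eqref{eq:s} gives $1-m\delta^3\le\nu\,\E^\circ[s_0]\le1$ and $\nu\,\E^\circ[s_0^2]\le v/m^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nu}
\nu\ge(1-m\delta^3)^2\,m^2/v .
\end{equation}

Second, apply \eqref{eq:kac} to \eqref{eq:a}, and keep only the products of $j\le K-1$ consecutive factors among $x_1,\dots,x_{B-1}$. There are $B-j$ such products of length $j$, and each is at least $(1+\delta)^{-13}$. Since $2\sum_{j=1}^{K-1}(B-j)=(K-1)(2B-K)\ge B(K-1)$,
\begin{equation}\label{eq:alow}
(1+\delta)^{13}a(z)\ge\nu\,\E^\circ[B(K-1)] .
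\end{equation}

Third, if $0$ is long, then $W^+\ge(1+\delta)^{-13}K$, $W^-\ge(1+\delta)^{-13}K^-$, and
$$
\frac1{z^2s_0x_0^2}=s_0+\frac2z+\frac1{z^2s_0}\le s_0+3\delta .
$$
So \eqref{eq:b} gives $(1+\delta)^{26}b(z)\ge\nu\,\E^\circ[KK^-/(s_0+3\delta)]$. Also $\nu\,\E^\circ[s_0+3\delta]\le1+3m\delta$. By the Cauchy--Schwarz inequality, and because $(\sqrt K-1)(\sqrt{K^-}-1)\ge0$,
\begin{equation}\label{eq:blow}
(1+\delta)^{13}\sqrt{(1+3m\delta)\,b(z)}\ \ge\ \nu\,\E^\circ\big[\sqrt{KK^-}\big]\ \ge\ \nu\,\E^\circ\big[2\sqrt K-1\big].
\end{equation}

These bounds are linked by the following inequality, valid for all integers $B\ge1$:
\begin{equation}\label{eq:point}
\kappa(\kappa+1)^2\big(2\sqrt K-1\big)+B(K-1)\ \ge\ \kappa(3\kappa+2)B+\kappa(\kappa^2-\kappa-1).
\end{equation}
For $B\le14$, put $y=\sqrt B\ge1$. The left side minus the right side is then
$$
(y-1)(y-\kappa)^2(y+2\kappa+1)\ge0 .
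$$
For $B>14$ the left side exceeds $13B$, whereas $\kappa(3\kappa+2)<12.5$ and $\kappa(\kappa^2-\kappa-1)<0.5$.

Finally, apply $\nu\,\E^\circ$ to \eqref{eq:point} and use \eqref{eq:kac}--\eqref{eq:blow}. As $\kappa^2-\kappa-1\ge0$ for $\kappa\ge\varphi$, this yields \eqref{eq:main}.
\end{proof}

Every quantity in \eqref{eq:main} is determined by the first two moments of counts. An MMPP that violates it therefore has no matching MTCP.

\begin{theorem}\label{thm:slow}
Let $p=4$ and $0<\theta<1$, or let $p=3$ and $0<\theta<\varphi^5(3/2-\sqrt2)=0.9513\ldots$. Then, for all sufficiently large $L$, no MTCP of any order matches $\mathcal M_p(\theta,L)$. Consequently,
$$
\theta_p=1\quad\text{for all }p\ge4,\qquad\text{and}\qquad 0.951<\theta_3\le1 .
$$
\end{theorem}

\begin{proof}
Take $\delta=L^{-1/6}$, so that $z=L^{1/3}$, and let $L\to\infty$.

Suppose first that $\theta=1$. By \eqref{eq:R} the MMPP matches the MTCP with the same generator, so we may compute with \eqref{eq:a} and \eqref{eq:b}. The jump chain is uniformly distributed on the cycle, and
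$$
\frac mp=\frac1{2+(p-2)/L}\to\frac12,\qquad \frac v{m^2}=\frac{2+(p-2)/L^2}{2+(p-2)/L}\to1,
$$
where we used the equality case of Lemma~\ref{lem:clock}.

In phases $1$ and $2$ we have $x_n\to0$ and $z^2s_nx_n^2\to1$. In the $p-2$ fast phases we have $x_n\to1$ and $z^2s_nx_n^2\to0$. Any $p$ consecutive factors $x_n$ have product at most $1/4$, so limits may be taken term by term. In \eqref{eq:a}, only the $(p-1)(p-2)/2$ runs of consecutive fast phases survive. In \eqref{eq:b}, only $Y_0=1$ and $Y_0=2$ survive, and in both cases $W^-W^+\to p-1$.

For general $\theta$, the rate $m$ is multiplied by $\theta$, while $R$ and $v-m$ are multiplied by $\theta^2$. Hence
$$
m\to\frac{\theta p}2,\quad v\to\frac{\theta p}2+\frac{\theta^2p(p-2)}4,\quad a(z)\to\frac{\theta^2(p-1)(p-2)}2,\quad b(z)\to\theta^2(p-1).
$$

For $p=4$ choose $\kappa=\sqrt3$. The left and right sides of \eqref{eq:main} tend to
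\begin{equation}\label{eq:lim4}
(12+6\sqrt3)\theta+3\theta^2\qquad\text{and}\qquad(18+4\sqrt3)\theta+(2\sqrt3-3)\frac{2\theta}{1+\theta}.
\end{equation}
Since $2\theta/(1+\theta)\ge\theta$, the second exceeds the first by at least $3\theta(1-\theta)>0$.

For $p=3$ choose $\kappa=\varphi$. Then $\kappa^2-\kappa-1=0$ and $\kappa(\kappa+1)^2=\kappa(3\kappa+2)=\varphi^5$, so the two sides tend to
\begin{equation}\label{eq:lim3}
\sqrt2\,\varphi^5\theta+\theta^2\qquad\text{and}\qquad\tfrac32\,\varphi^5\theta .
\end{equation}
The second is larger in the stated range of $\theta$. In both cases \eqref{eq:main} fails for large $L$, and so there is no matching MTCP.

The process $\mathcal M_p(\theta,L)$ is $\theta'$-slow for every $\theta'<\theta$, which gives the claims on $\theta_3$ and $\theta_4$. For $p>4$, replace phase $1$ of $\mathcal M_4(\theta,L)$ by $p-3$ parallel copies, entered with equal probabilities. This changes neither the counting process nor the ratios $\lambda_i/S_i$.
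\end{proof}

Note that for $\theta\ge1$ the same MMPPs are matched for every $L$, by Proposition~\ref{prop:split}.

\begin{remark}
The obstruction is stable. Fix $\theta$, $L$, $\kappa$ and $\delta$ for which \eqref{eq:main} fails. The quantities $m$, $v$, $a(z)$ and $b(z)$ are continuous in $(Q,\blam)$. Hence all nearby MMPPs are also unmatched, including those whose transition rates are all positive.

Further, \eqref{eq:var} gives $a(z)=z^2\widehat V(z)+2m^2/z-m$, and $b(z)=-z^2a'(z)/2$. The four quantities are thus continuous under uniformly small relative changes of $m$ and $V(\cdot)$. So there is an $\eta>0$ such that no MTCP, whatever its order, reproduces the mean and variance of $\mathcal M_p(\theta,L)$ to within relative error $\eta$ at all times.
\end{remark}

\section{Matching with Fewer Phases}\label{sec:order}

We turn to the order of the matching MTCP, beginning with $p=2$. Here the existence of some matching MTCP can also be deduced from the equivalence of interrupted Poisson and hyperexponential renewal processes \cite{Kuc}. The following argument gives the best order.

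\begin{proposition}\label{prop:two}
Every MMPP$_2$ is matched by an MTCP with at most three phases, so $\theta_2=0$. Three phases are needed if $\lambda_1\ne\lambda_2$ and $S_1+S_2<2m$.
\end{proposition}
\begin{proof}
We have $R(t)=m^2+\sigma^2e^{-rt}$, where $r=S_1+S_2$ and $\sigma^2=\Var(\lambda_{X(0)})$. If $\sigma=0$, use the MTCP$_2$ with both rates equal to $m$. Otherwise, for $0<u<1$, the parameters
\begin{equation}\label{eq:family}
\tilde S_1=ru,\quad \tilde S_2=r(1-u),\quad\tilde\lambda_1=m-\sigma\sqrt{\frac u{1-u}},\quad\tilde\lambda_2=m+\sigma\sqrt{\frac{1-u}u}
\end{equation}
give the same function in \eqref{eq:R}. The continuous function $\min_i(\tilde\lambda_i-\tilde S_i)$ is positive near $u=0$ and negative near $u=1$. At a zero, Proposition~\ref{prop:split} applies with $k\le1$.

For the last claim, an MTCP$_2$ with rates $\mu_1,\mu_2$ has exponent $r=\mu_1+\mu_2$ and rate $m=2\mu_1\mu_2/r\le r/2$.
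\end{proof}

For $p\ge3$ no such saving is possible in general. We shall multiply the event rates of an MMPP by a large constant and examine what remains of the matching MTCPs in the limit. The limit need not be an irreducible chain, so we work in a larger class.

\begin{definition}
A \textbf{representation} of dimension $d$ of a function $R$ is a pair $(A,\bg)$ such that
$$
R(t)=\bg^\top e^{At}\bg,\qquad t\ge0,
$$
where $\bg\in\mathbb R^d$ is non-negative, the matrix $A$ has non-negative off-diagonal entries, and $\mathbf x^\top A\mathbf x\le0$ for all $\mathbf x\in\mathbb R^d$. Its \textbf{size} is $d+|\supp\bg|$. We write $w(R)$ for the least size of a representation of $R$.
\end{definition}

Thus a coordinate counts twice if $\bg$ is positive there, and once otherwise. With $\Pi=\diag(\bpi)$, it follows from \eqref{eq:R} and \eqref{eq:dir} that the product density of an MMPP or an MTCP has the representation
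\begin{equation}\label{eq:rep}
A=\Pi^{1/2}Q\,\Pi^{-1/2},\qquad\bg=\Pi^{1/2}\blam .
\end{equation}

In any representation, the matrices $e^{At}$ and $z(zI-A)^{-1}$, for $z>0$, are non-negative and have Euclidean operator norm at most one. The same holds when $A$ is replaced by a principal submatrix. For a set of indices $\cI$ with complement $\cJ$, we shall use the Schur complement formula
\begin{equation}\label{eq:schur}
\Big(\big[(zI-A)^{-1}\big]_{\cI\cI}\Big)^{-1}=zI-A_{\cI\cI}-A_{\cI\cJ}(zI-A_{\cJ\cJ})^{-1}A_{\cJ\cI}.
\end{equation}
The last product is non-negative and tends to zero as $z\to\infty$. It is read as zero if $\cJ$ is empty.

The next lemma describes limits of representations. It requires no bound on the entries of the matrices.

\begin{lemma}\label{lem:limit}
Let $(A_\ell,\bg_\ell)$ be representations of dimension $n$ of functions $R_\ell$. Suppose that $R_\ell(t)\to R(t)$ for all $t\ge0$, where $R$ is continuous and $R(0)>0$. Then there are a representation $(A,\bg)$ of $R$, of dimension $d\le n$, and a non-negative $n\times d$ matrix $U$ whose columns are unit vectors with disjoint supports, such that along a subsequence
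$$
\bg_\ell\to U\bg,\qquad(zI-A_\ell)^{-1}\to U(zI-A)^{-1}U^\top\quad\text{for all }z>0 .
$$
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

This has two consequences. The first relates $w$ to the order of an MTCP, and the second gives a way of increasing $w$.

\begin{lemma}\label{lem:size}
Let $R$ be the product density of an MMPP.
\begin{enumerate}
\item[(i)] Let $R_\ell$ be product densities of MTCPs of order $n$. If $R_\ell/c_\ell^2\to R$ pointwise on $[0,\infty)$ for some constants $c_\ell\to\infty$, then $n\ge w(R)$.
\item[(ii)] Let the functions $R_\ell$ have representations of size at most $k$. If $R_\ell\to R$ pointwise on $[0,\infty)$ and $\liminf R_\ell'(0)>R'(0)$, then $w(R)\le k-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply Lemma~\ref{lem:limit} to the representations \eqref{eq:rep}, with the vectors divided by $c_\ell$. We omit the index $\ell$ from the parameters of the MTCPs. Choose one index from the support of each column of $U$, and let $\cI$ be the set of these $d$ indices. The rows of $U$ indexed by $\cI$ form a positive diagonal matrix $\Delta$, so
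$$
\big[(I-A_\ell)^{-1}\big]_{\cI\cI}\to\Delta(I-A)^{-1}\Delta .
$$
The limit is invertible, and so the inverses of these blocks stay bounded. Their diagonal entries are not affected by the diagonal similarity in \eqref{eq:rep}. By \eqref{eq:schur} they equal
\begin{equation}\label{eq:bounded}
1+\lambda_i-\sum_{j\in\cJ}q_{ij}H_{ji}\quad(i\in\cI),\qquad\text{where }H=(I-Q_{\cJ\cJ})^{-1}Q_{\cJ\cI}.
\end{equation}
Here $H\ge0$ and $H\one=\one-(I-Q_{\cJ\cJ})^{-1}\one\le\one$.

Let $i\in\cI$ be chosen from a column whose index lies in $\supp\bg$. Then $\sqrt{\pi_i}\,\lambda_i/c_\ell$ has a positive limit, and so $\lambda_i\to\infty$. As \eqref{eq:bounded} is bounded,
$$
\sum_{j\in\cJ}\frac{q_{ij}}{\lambda_i}H_{ji}\to1 .
$$
The weights $q_{ij}/\lambda_i$ sum to at most one. Hence, for large $\ell$, some $j\in\cJ$ has $H_{ji}>1/2$. Since $H\one\le\one$, different indices $i$ need different indices $j$. Thus $n-d=|\cJ|\ge|\supp\bg|$, which proves (i).

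For (ii), pass to a subsequence along which the representations $(A_\ell,\bg_\ell)$ have a common dimension $n$ and the vectors $\bg_\ell$ have a common support $\cI$, with $n+|\cI|\le k$. Apply Lemma~\ref{lem:limit}. The support of $U\bg$ lies in $\cI$ and is a disjoint union of $|\supp\bg|$ non-empty sets. So $d\le n$ and $|\supp\bg|\le|\cI|$. It suffices to show that both inequalities are strict.

If $d=n$, then $U$ is a permutation matrix, and inverting the resolvents gives $A_\ell\to UAU^\top$. Then $R_\ell'(0)=\bg_\ell^\top A_\ell\bg_\ell\to R'(0)$, contrary to the assumption.

If $|\supp\bg|=|\cI|$, then the columns of $U$ indexed by $\supp\bg$ are exactly the coordinate vectors indexed by $\cI$, and the other columns vanish on $\cI$. We may thus identify $\supp\bg$ with $\cI$, and then
$$
(\bg_\ell)_\cI\to\bg_\cI,\qquad\big[(zI-A_\ell)^{-1}\big]_{\cI\cI}\to\big[(zI-A)^{-1}\big]_{\cI\cI}.
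$$
By \eqref{eq:schur}, $(A_\ell)_{\cI\cI}\le zI-\big([(zI-A_\ell)^{-1}]_{\cI\cI}\big)^{-1}$. Since $\bg_\ell$ is non-negative and supported on $\cI$, for each $z>0$ we obtain
$$
\limsup_\ell R_\ell'(0)\le\bg_\cI^\top\Big\{zI-\big([(zI-A)^{-1}]_{\cI\cI}\big)^{-1}\Big\}\bg_\cI .
$$
By \eqref{eq:schur} again, the right side tends to $\bg_\cI^\top A_{\cI\cI}\bg_\cI=R'(0)$ as $z\to\infty$. This also contradicts the assumption.
\end{proof}

We next need a starting point with three phases. The second half of its proof is a small instance of the rigidity of cycles with extremal eigenvalues, which goes back to \cite{DD}.

\begin{lemma}\label{lem:base}
The product density $R$ of the cyclic MMPP$_3$ with $q_{12}=q_{23}=q_{31}=1$ and $\blam=(1,2,3)^\top$ has $w(R)=6$.
\end{lemma}
\begin{proof}
The generator is circulant, with eigenvalues $0$ and $-\frac32\pm\frac{\sqrt3}2\mathrm i$. This gives
$$
R(t)=4+\frac23e^{-3t/2}\cos\frac{\sqrt3\,t}2,\qquad\widehat R(z)=\frac{14z^2+39z+36}{3z(z^2+3z+3)},
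$$
where the fraction is in lowest terms. By \eqref{eq:rep}, $w(R)\le6$. As $\widehat R$ has three poles, every representation has $d\ge3$. A representation of size at most five must therefore have $|\supp\bg|=1$, or else $d=3$ and $|\supp\bg|=2$.

In the first case, say $\supp\bg=\{1\}$, formula \eqref{eq:schur} reads
$$
R(0)/\widehat R(z)=z-A_{11}-\widehat\psi(z),\qquad\psi(t)=A_{1\cJ}\,e^{A_{\cJ\cJ}t}A_{\cJ1}\ge0 .
$$
The rational function $\widehat\psi$ vanishes at infinity. Its poles are the two zeros of $14z^2+39z+36$, which are simple and not real. So $\psi$ is a non-zero damped sinusoid, contradicting $\psi\ge0$.

In the second case, the eigenvalues of $A$ are the three poles of $\widehat R$, so those of $M=A+I$ are the cube roots of unity. Hence
$$
0=\mathrm{tr}\,M^2=\sum_iM_{ii}^2+\sum_{i\ne j}M_{ij}M_{ji},
$$
and every term on the right vanishes. As $\det M=1$, the non-zero entries of $M$ are three positive numbers along a directed cycle, with product one. Their sum is at most three, because $\one^\top A\one\le0$. By the inequality of arithmetic and geometric means, they all equal one. Thus $e^{At}\to\frac13\one\one^\top$. Since $\bg$ has only two non-zero entries,
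$$
4=\lim_{t\to\infty}R(t)=\tfrac13(\one^\top\bg)^2\le\tfrac23\,\bg^\top\bg=\tfrac23R(0)=\tfrac{28}9,
$$
which is false.
\end{proof}

\begin{theorem}\label{thm:order}
For every $p\ge3$ there are a cyclic MMPP$_p$ with parameters $(Q^*,\blam^*)$, a neighbourhood $\mathcal U$ of these parameters among those of all MMPPs of order $p$, and a constant $c_0$ with the following property. For all $(Q,\blam)\in\mathcal U$ and $c\ge c_0$, the MMPP with parameters $(Q,c\blam)$ is slow, and the least order of an MTCP that matches it is exactly $2p$.
\end{theorem}

\begin{proof}
We first show by induction that there is a cyclic MMPP$_p$ with positive event rates, not all equal, whose product density $R$ has $w(R)=2p$. For $p=3$ this is Lemma~\ref{lem:base}.

Given such an MMPP$_p$, choose a transition $i\to j$ with $\lambda_i\ne\lambda_j$ and insert a new phase into it. The new phase is entered from $i$ at rate $q_{ij}$, is left for $j$ at rate $\ell\in\mathbb N$, and has event rate $(\lambda_i+\lambda_j)/2$. Let $R_\ell$ be the product density of this cyclic MMPP$_{p+1}$. Its stationary distribution is proportional to $(\bpi,\ \pi_iq_{ij}/\ell)$.

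The new chain is the old one with an independent pause of mean $1/\ell$ inserted at each jump from $i$ to $j$. The total length of the pauses before a fixed time $t$ tends to zero in probability, and the old chain almost surely does not jump at $t$. The two stationary chains can therefore be coupled to agree at times $0$ and $t$ with probability tending to one. By \eqref{eq:R}, $R_\ell(t)\to R(t)$ for every $t\ge0$.

The slope at zero behaves differently. By \eqref{eq:dir}, $-2R'(0)$ is the sum, over all transitions, of the stationary flow times the squared change in the event rate. The insertion replaces one transition by two, each with half the change, and it multiplies all flows by a factor tending to one. Hence
$$
\lim_{\ell\to\infty}R_\ell'(0)=R'(0)+\tfrac14\pi_iq_{ij}(\lambda_i-\lambda_j)^2>R'(0).
$$
If $w(R_\ell)\le2p+1$ for infinitely many $\ell$, then Lemma~\ref{lem:size}(ii) gives $w(R)\le2p-1$, which is false. Together with \eqref{eq:rep}, this shows that $w(R_\ell)=2p+2$ for all large $\ell$, completing the induction.

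Now let $(Q^*,\blam^*)$ be the MMPP$_p$ just constructed, with product density $R^*$. Its event rates are positive. So if $\mathcal U$ is small enough and $c_0$ is large enough, all the MMPPs in the statement are slow, and $2p$ phases suffice by Proposition~\ref{prop:split}.

Suppose that no choice of $\mathcal U$ and $c_0$ makes $2p$ phases necessary. Then there are $(Q_\ell,\blam_\ell)\to(Q^*,\blam^*)$ and $c_\ell\to\infty$ such that $(Q_\ell,c_\ell\blam_\ell)$ is matched by an MTCP of order less than $2p$. Along a subsequence this order is a constant $n$. By \eqref{eq:R}, the product densities of these MTCPs, divided by $c_\ell^2$, converge pointwise to $R^*$. Lemma~\ref{lem:size}(i) gives $n\ge w(R^*)=2p$, a contradiction.
\end{proof}

\section{Illustration}\label{sec:ill}

The numerical example of \cite{AHN} is the slow MMPP$_2$ with $q_{12}=q_{21}=5$, $\lambda_1=10$ and $\lambda_2=40$, which is matched there by an MTCP$_4$. It has $m=25$, $\sigma=15$ and $r=10$. In \eqref{eq:family}, the equation $\tilde\lambda_1=\tilde S_1$ has the root $u\approx0.6128$. This gives a matching MTCP$_3$ with
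$$
D\approx\begin{pmatrix}0&3.06&3.06\\3.87&0&33.05\\3.87&33.05&0\end{pmatrix},\qquad C=-\diag(D\one).
$$
As $r<2m$, this order is the least possible. In contrast, by Lemmas~\ref{lem:size}(i) and \ref{lem:base}, the three-phase cycle with unit transition rates and event rates $c,2c,3c$ needs six phases once $c$ is large.

Table~\ref{tab} shows the two sides of \eqref{eq:main} for $\mathcal M_p(\theta,L)$ in the limit $L\to\infty$. With four phases they meet exactly at $\theta=1$. The reason can be seen in the proof of Proposition~\ref{prop:ineq}. For $\kappa=\sqrt3$, inequality \eqref{eq:point} is tight for groups of sizes one and three, and the last step of \eqref{eq:blow} is tight when every second group has size one. With three phases the sides cross just above $\theta=0.95$, which is the source of the gap for $\theta_3$.

\begin{table}[h]
\centering
\caption{The limits \eqref{eq:lim4} and \eqref{eq:lim3}. Matching is impossible for large $L$ when the left side is the smaller one.}\label{tab}
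\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$\theta$ & $p=4$, left & $p=4$, right & $p=3$, left & $p=3$, right\\
\hline
0.90 & 22.583 & 22.875 & 14.925 & 14.972\\
0.95 & 23.980 & 24.134 & 15.802 & 15.803\\
0.99 & 25.109 & 25.141 & 16.507 & 16.469\\
1.00 & 25.392 & 25.392 & 16.684 & 16.635\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Open Problems}\label{sec:concl}

For every $p\ge4$, the phase-splitting construction of \cite{AHN} is optimal in the worst case in two respects. Its hypothesis $\lambda_i>S_i$ cannot be weakened by any constant factor, and its order $2p$ cannot be reduced by even one. The order is also optimal for $p=3$, while for $p=2$ the hypothesis can be dropped and the best order is three. In particular, the second order equivalence does not extend to all non-slow MMPPs.

One constant remains undetermined: is $\theta_3$ equal to $1$? A second question is quantitative. Our examples have widely separated rates, and the compactness argument of Section~\ref{sec:order} gives no value for $c_0$. How much of either obstruction remains when the ratios between all rates are bounded by a given number?

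\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:limit}.}
The argument uses the classical idea of passing to a limiting pseudo-resolvent (see \cite{Kato}, Chapter~VIII), but it is self-contained.

Put $J_\ell=(I-A_\ell)^{-1}$. We have $\|J_\ell\|\le1$ and $\|\bg_\ell\|^2=R_\ell(0)\to R(0)$. So along a subsequence $J_\ell\to J$ and $\bg_\ell\to\bg_\infty\ge\mathbf 0$, with $\|\bg_\infty\|^2=R(0)$.

If $\mathbf y=J_\ell\mathbf x$, then $\mathbf x^\top\mathbf y=\mathbf y^\top(I-A_\ell)\mathbf y\ge\|\mathbf y\|^2$. The same holds for the transposed matrices. In the limit,
$$
\mathbf x^\top J\mathbf x\ge\max\big(\|J\mathbf x\|^2,\|J^\top\mathbf x\|^2\big)\qquad\text{for all }\mathbf x .
$$
Hence $\ker J=\ker J^\top$. The range $\mathcal V$ of $J$ is therefore the orthogonal complement of $\ker J$, and $J$ maps $\mathcal V$ bijectively onto itself. Let $E$ be the orthogonal projection onto $\mathcal V$, and define $T=I-(J|_{\mathcal V})^{-1}$ on $\mathcal V$. For $\mathbf y=J\mathbf x$ with $\mathbf x\in\mathcal V$, we have $\mathbf y^\top T\mathbf y=\|J\mathbf x\|^2-\mathbf x^\top J\mathbf x\le0$.

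Fix $z>0$. The matrix $I+(z-1)J$ acts as the identity on $\ker J$ and as $(zI-T)J$ on $\mathcal V$, so it is invertible. It follows that
\begin{equation}\label{eq:res}
(zI-A_\ell)^{-1}=J_\ell\big(I+(z-1)J_\ell\big)^{-1}\ \to\ J\big(I+(z-1)J\big)^{-1}=(zI-T)^{-1}E .
\end{equation}
Since $0\le R_\ell(t)\le R_\ell(0)$, dominated convergence gives
\begin{equation}\label{eq:lap}
\widehat R(z)=\bg_\infty^\top(zI-T)^{-1}E\,\bg_\infty .
\end{equation}
As $R$ is continuous and $R(0)>0$, this shows that $E\ne0$.

The limit in \eqref{eq:res} is non-negative. Multiplying it by $z$ and letting $z\to\infty$ shows that $E\ge0$. After a permutation of the indices, the symmetric non-negative matrix $E$ is block diagonal, with each block either zero or irreducible. A non-zero irreducible block is a projection whose eigenvalue $1$ is simple, by the Perron--Frobenius theorem. It therefore equals $\mathbf u\mathbf u^\top$ for a positive unit vector $\mathbf u$. Take these vectors, extended by zeros, as the columns of $U$. Then $U^\top U=I$ and $UU^\top=E$.

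Set $A=U^\top TU$ and $\bg=U^\top\bg_\infty\ge\mathbf 0$. Then $\mathbf x^\top A\mathbf x\le0$ for all $\mathbf x$, and the limit in \eqref{eq:res} equals $U(zI-A)^{-1}U^\top$. Multiplying this limit by $U^\top$ and $U$ shows that $(zI-A)^{-1}\ge0$. Since $z^2(zI-A)^{-1}-zI\to A$ as $z\to\infty$, the off-diagonal entries of $A$ are non-negative.

By \eqref{eq:lap} and uniqueness of Laplace transforms of continuous functions, $R(t)=\bg^\top e^{At}\bg$ for all $t\ge0$. Thus $(A,\bg)$ is a representation of $R$. Finally, $\|E\bg_\infty\|^2=\|\bg\|^2=R(0)=\|\bg_\infty\|^2$, and so $\bg_\infty=E\bg_\infty=U\bg$. \qed

\end{document}
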